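# Stable Outlier Correction up to the Singleton Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adversarial outliers can be corrected when the decoder must both run in polynomial time and tolerate noise. An encoding of $k$ real numbers by $n$ linear measurements corrects at most $(n-k)/2$ outliers. The known decoders that approach this limit in the worst case either search exhaustively or amplify noise exponentially in $n$. We show that neither cost is necessary. Whenever $k+2l\le(1-\varepsilon)n$ and $n$ is large, we construct a well-conditioned linear generator and a polynomial-time decoder that corrects any $l$ outliers and amplifies noise by a factor depending only on $\varepsilon$. Consequently, suitably designed measurements protect any generative model at the asymptotically optimal price of two measurements per outlier. Also, all $s$-sparse vectors in $\mathbb R^n$ can be recovered stably in polynomial time from $2s+\varepsilon n$ measurements. The generator is built from an algebraic geometry code on a hyperbolic surface modeled on an expander graph, and its stability comes from the spectral gap of the surface.

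## 1 Introduction

Sensor failures and transmission faults produce observations in which some entries are arbitrary and the rest are slightly perturbed. The usual model is $y=Mx+e+\eta$, where $M$ is the measurement matrix, $e$ has at most $l$ nonzero entries, and $\eta$ is noise. A decoder should correct as many outliers as possible, run in polynomial time, and return an estimate whose error is proportional to $\eta$.

Yi, Gao, Wang, Wu and Xu [1] studied signals $x=G(z)$ produced by a neural network from $z\in\mathbb R^k$, a model introduced to compressed sensing in [2]. For random linear networks and $m$ measurements, they showed that $\ell_0$ minimization corrects $(m-1-k)/2$ outliers. This is essentially the Singleton bound, but $\ell_0$ minimization is NP-hard in general. For $\ell_1$ minimization they obtained an unspecified constant fraction of outliers. Both of their analyses are noiseless. Median-of-means estimators for generative models were studied in [3].

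The gap between these two guarantees is already present for one linear layer. Candès and Tao [4] proved that $\ell_1$ minimization corrects a constant fraction of outliers, and stable versions appear in [5, 6, 7]. With Gaussian weights this fraction cannot exceed about $0.239$, however large the redundancy [6]. At $k=n/2$, the neighborliness bound of [8] certifies about $4.5\%$, whereas the Singleton bound is $25\%$. Explicit expander-based real codes [9, 10] are also certified only for small fractions.

Other methods reach further by giving up one of the requirements. Gaussian matrices stay well conditioned after many rows are deleted [11], which gives stable decoding near the Singleton bound by exhaustive search. Reed–Solomon and Prony decoding reach the bound efficiently [12], but clustered errors make them exponentially ill-conditioned [13]. Spatial coupling [14, 15] is efficient and stable, but treats vectors that have a known empirical distribution and are independent of the matrix. Robust polynomial fitting [16, 17] tolerates large outlier fractions under assumptions on the outlier positions, and does not attain the Singleton trade-off.

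In this paper we meet all three requirements. For $k+2l\le(1-\varepsilon)n$ we construct a well-conditioned $H\in\mathbb R^{n\times k}$ and a polynomial-time decoder which, given $y=Hz+e+\eta$, achieves
$$\|\hat z-z\|_2\le C_\varepsilon\|\eta\|_2$$
up to any requested numerical precision. This holds for **every** $z$, every $\eta$ and every $l$-sparse $e$. To our knowledge, no such result was known at any fixed rate $k/n\in(0,1)$.

The algebraic part of the construction is classical. We use Goppa's codes on curves of genus proportional to $n$ [18, 19], and decode with an error locator in the manner of Welch and Berlekamp [20, 21]. Noisy versions of such interpolation steps were considered in [16]. Our surfaces are those that Buser associated with cubic graphs [22]. The new ingredient is that the spectral gap of the surface makes the code's minimum distance robust: a codeword that is small on sufficiently many coordinates is small on almost all of them, with a loss independent of $n$. This also holds for vector-valued codewords, so the error locator can be found by semidefinite programming.

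Our contributions are the following. (1) We prove a dimension-free Remez inequality for real algebraic geometry codes on expanding surfaces. (2) We use it to decode stably in polynomial time at every rate and outlier fraction strictly inside the Singleton bound, and show that the boundary is unattainable. (3) We deduce corresponding guarantees for arbitrary generative models and for sparse signals.

Section 2 states the problem and its fundamental limit. Section 3 describes the generator and the decoder. Section 4 proves the Remez inequality, Section 5 the main theorem, and Section 6 its consequences. Section 7 concludes, and the Appendix explains how to compute the generator.

**Notations:** We write $\|v\|_0$ for the number of nonzero entries of $v$, $v_K$ for its restriction to an index set $K$, and $vw$ for the entrywise product. For a single entry that is itself a vector, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

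## 2 Problem Statement

We first consider a linear generator whose output is observed directly:
$$y=Hz+e+\eta,\qquad H\in\mathbb R^{n\times k},\qquad \|e\|_0\le l. \tag{1}$$
The vectors $z,e,\eta$ may be chosen with full knowledge of $H$. The decoder is not told the noise level. Nonlinear generators and compressed measurements are reduced to (1) in Section 6.

The following limit applies to every decoder, whatever its running time.

**Proposition 1.** *Let $2\le k\le n$, $\|H\|\le2$ and $N=n-k+2$. Suppose that some decoder for (1) always achieves $\|\hat z-z\|_2\le Q\|\eta\|_2$, where $Q\ge1$. Then*
$$2l+1\le N\Big(1-\frac{\sqrt{N/n}}{8\pi Q}\Big).$$

*Proof.* Put $\tau=1/(2Q\sqrt n)$. Suppose that, for some unit vector $z$, at most $2l$ entries of $Hz$ exceed $\tau$ in modulus. Then $Hz+e'=e+\eta$ with $e,e'$ both $l$-sparse and $\|\eta\|_2\le1/(2Q)$. On this input the decoder must return $z$, and must also return a vector of norm at most $1/2$. Hence at least $2l+1$ entries exceed $\tau$ for every unit $z$.

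Choose a plane in $\mathbb R^k$ on which the first $k-2$ entries of $Hz$ vanish. The projections of the other $N$ rows onto this plane have total squared norm at most $8$. So at least $N/2$ of them have norm at most $4/\sqrt N$. For $z$ uniform on the unit circle of the plane, each corresponding entry has modulus at most $\tau$ with probability at least $\frac2\pi\cdot\frac{\tau\sqrt N}{4}=\frac{\sqrt{N/n}}{4\pi Q}$. Taking the expected number of entries exceeding $\tau$ proves the claim. ∎

Thus, if $k/n\to R\in(0,1)$ and $l/n\to\rho$, bounded noise amplification requires $R+2\rho<1$. We will show that this condition also suffices for polynomial-time decoding.

## 3 Correcting Outliers via Semidefinite Programming and $\ell_1$ Minimization

Fix $\varepsilon\in(0,1)$ and integers $k\ge1$, $l\ge0$ with $k+2l\le(1-\varepsilon)n$. Throughout, $n$ is sufficiently large in terms of $\varepsilon$. Let $q=\lceil24/\varepsilon\rceil$, and let $V$ be the least even integer with $V\ge n/q$. Then $V\le\varepsilon n/12$. Set
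$$L=l+V,\qquad a=\lfloor L/V\rfloor+2,\qquad b=\lceil k/V\rceil+2 .$$
Since $aV\le L+2V$, $bV\le k+3V$ and $k+2L+10V\le n$, we have
$$(a-\tfrac12)V>L,\qquad (b-\tfrac12)V\ge k+V,\qquad (a+b+5)V\le n-L. \tag{2}$$

### 3.1 The surface

Take a 3-regular graph on $V$ vertices whose second adjacency eigenvalue is at most $2.9$. Such graphs can be constructed in polynomial time for all large even $V$ [23].

Assign to each vertex an oriented regular right-angled hyperbolic hexagon. It has area $\pi$ and side length $\operatorname{arccosh}2>1$. Associate three alternate sides with the three incident edges, and glue the hexagons along the edges compatibly with their orientations. The unglued sides form the geodesic boundary of a hyperbolic surface $Y$.

Let $X$ be obtained by gluing $Y$ to its mirror image along $\partial Y$. This is a connected closed hyperbolic surface of area $2\pi V$, and hence a Riemann surface of genus $V/2+1$. The reflection $\iota$ exchanging the two halves is an antiholomorphic isometry that fixes $\partial Y$ pointwise.

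The universal cover of $X$ is the hyperbolic plane tiled by regular right-angled hexagons. The deck group $\Gamma$ is a torsion-free subgroup of the symmetry group of this tiling, which is a fixed discrete cocompact group. Therefore the injectivity radius of $X$ exceeds an absolute constant $r_0\in(0,1/2)$.

In each hexagon of $Y$, divide one unglued side into $q$ equal segments and mark their midpoints. Keep $n$ of these $qV$ points and call them $\zeta_1,\dots,\zeta_n$. With $r=r_0/q$, the closed disc of radius $r$ about $\zeta_i$ meets only its own hexagon and the mirror hexagon. These $n$ discs are embedded and pairwise disjoint. Let $\xi_i$ be a unit tangent vector to $\partial Y$ at $\zeta_i$.

### 3.2 The generator

A holomorphic $j$-differential on $X$ is locally of the form $F=f(\zeta)\,d\zeta^j$ with $f$ holomorphic. Its value on a tangent vector $\xi$ at $\zeta$ is $F(\xi)=f(\zeta)\xi^j$. We write $|F|(\zeta)$ for the modulus of this value when $\xi$ is a unit vector.

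We use two standard facts [24]. A nonzero holomorphic $j$-differential on $X$ has exactly $jV$ zeros, counted with multiplicity. For $j\ge2$, the Riemann–Roch theorem shows that these differentials form a complex space of dimension $(j-\frac12)V$.

Call $F$ *real* if $F(\xi)=\overline{F(d\iota\,\xi)}$ for all $\xi$. The real differentials are the fixed vectors of an antilinear involution, so they form a real space of dimension $(j-\frac12)V$. They take real values on each $\xi_i$, because $d\iota\,\xi_i=\xi_i$. For $j\ge2$ with $(j+2)V\le n$, define
$$U_j=\{(F(\xi_1),\dots,F(\xi_n)):F\text{ a real holomorphic }j\text{-differential}\}\subseteq\mathbb R^n .$$
Let $P_j$ be the orthogonal projection onto $U_j$. Evaluation is injective since $jV<n$, and products of real differentials are real. Hence
$$\dim U_j=(j-\tfrac12)V,\qquad \lambda\in U_a,\ f\in U_b\ \Longrightarrow\ \lambda f\in U_{a+b}. \tag{3}$$

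Let $\kappa=c_0/q$, where $c_0\le1$ is a small rational absolute constant. We call $H\in\mathbb R^{n\times k}$ *admissible* if, for every $z$,
$$\tfrac12\|z\|_2\le\|Hz\|_2\le2\|z\|_2,\qquad \|Hz\|_1\ge\kappa\sqrt n\,\|z\|_2,\qquad \|Hz-P_bHz\|_2\le\frac{\|z\|_2}{n}. \tag{4}$$

**Lemma 2.** *For any fixed $B$, the matrices $P_j$ can be computed to accuracy $n^{-B}$ in time $n^{O_{\varepsilon,B}(1)}$. A randomized algorithm running in time $n^{O_\varepsilon(1)}$ outputs, with probability $1-o(1)$, an admissible matrix whose entries have $O(\log n)$ bits.*

The matrix is a rounded orthonormal system in the intersection of $U_b$ with a random subspace of codimension $V$. The proof is in the Appendix.

### 3.3 The decoder

Let $C_0$ be the absolute integer constant of Theorem 6 below, and write $T(\delta)=2^{C_0q^3}\delta^{-C_0q}$. Define
$$\beta=\frac{\kappa}{7\,T(\kappa^2/16)},\quad \gamma=\frac\beta q,\quad \delta_*=\frac{\gamma^2}{64},\quad T_*=T(\delta_*),\quad \nu=\frac{\gamma}{160\,T_*^2},\quad \chi=\frac{\nu}{T_*\,n^{C_0q+1}}. \tag{5}$$
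All of these except $\chi$ depend only on $\varepsilon$, and $1/\nu\le\exp(C\varepsilon^{-4})$. We assume that $n^{-1/2}\le\nu/2$.

Given a vector $w$, an error locator is a nonzero $\lambda\in U_a$ vanishing at the outliers. In the presence of noise one would like to find $\lambda\in U_a$ and $\omega\in U_{a+b}$ with $|w_i\lambda_i-\omega_i|\le\nu|\lambda_i|$ for every $i$. These constraints are not convex, so we allow $\lambda_i$ and $\omega_i$ to be vectors.

Write a positive semidefinite $2n\times2n$ matrix as
$$Z=\begin{bmatrix}A_1\\A_2\end{bmatrix}\begin{bmatrix}A_1\\A_2\end{bmatrix}^{T},\qquad A_1,A_2\in\mathbb R^{n\times 2n}.$$
Let $\lambda_i$ be the $i$-th row of $P_aA_1$, and $\omega_i$ the $i$-th row of $P_{a+b}A_2$. The conditions
$$\sum_{i=1}^n|\lambda_i|^2\ge1,\qquad |w_i\lambda_i-\omega_i|^2\le\nu^2|\lambda_i|^2\quad(i=1,\dots,n) \tag{6}$$
are linear inequalities in $Z$.

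**Algorithm 1.** *Input:* $y$ and a precision parameter $p$.

Set $z^0=0$. Let $t_0$ be the least power of two with $t_0\ge\max(1,2\|y\|_\infty/\gamma)$, and put $t_j=2^{-j}t_0$. For $j=0,1,\dots$, output $z^j$ if $\sqrt n\,t_j\le2^{-p}$. Otherwise perform the following round.

1. Let $w=(y-Hz^j)/t_j$, with each entry clipped to $[-2n,2n]$.
2. Minimize the largest violation of (6) over $\{Z\succeq0:\operatorname{tr}Z\le5n\}$, to additive accuracy $\chi^2$.
3. Compute each $|\lambda_i|^2$ to accuracy $\chi^2$. Discard the $(a+2)V$ indices with the smallest computed values, and let $J$ be the remaining set.
4. Find a minimizer of $\|(H\Delta-w)_J\|_1$ over $\Delta\in\mathbb R^k$, and round each entry to the nearest multiple of $1/2$.
5. If $\|\Delta\|_2>2\sqrt n$, replace $\Delta$ by $0$. Set $z^{j+1}=z^j+t_j\Delta$.

Step 2 minimizes a convex function over a convex body. The Lipschitz constant, the diameter and the inverse inradius are all polynomially bounded in $n$. It therefore takes polynomial time by the ellipsoid method [25], and needs the projections only to the accuracy supplied by Lemma 2. Step 4 is a linear program. The rounding keeps the bit length of the iterates polynomial. So, once $H$ and the approximate projections have been computed, the running time is polynomial in $n$, $p$ and the bit length of $y$.

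## 4 Performance Analysis: A Remez Inequality

A vector of $U_j$ with more than $jV$ zero entries is zero. In this section we prove a quantitative form of this fact, with constants independent of $n$.

### 4.1 Preliminaries

For a Lipschitz function $\phi$ on $X$ and a set $D\subseteq X$, write
$$E_D(\phi)=\int_D\big(\phi^2+|\nabla\phi|^2\big).$$
The first lemma is the standard transfer of a spectral gap from a graph to a surface; compare [22].

**Lemma 3.** *If $\phi$ vanishes on at least half the area of $X$, then $E_X(\phi)\le C\int_X|\nabla\phi|^2$.*

*Proof.* Let $m_h$ be the mean of $\phi$ on a hexagon $h$. The Poincaré inequality on this fixed domain gives $\int_h(\phi-m_h)^2\le C\int_h|\nabla\phi|^2$. By the trace inequality, the mean of $\phi$ on any side of $h$ differs from $m_h$ by at most $C(\int_h|\nabla\phi|^2)^{1/2}$. Summing over adjacent hexagons,
$$\sum_{h\sim h'}(m_h-m_{h'})^2\le C\int_X|\nabla\phi|^2 .$$

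The adjacency graph of the hexagons is the Cartesian product of our cubic graph with an edge. Its Laplacian has spectral gap at least $0.1$. Hence $\int_X(\phi-\bar\phi)^2\le C\int_X|\nabla\phi|^2$, where $\bar\phi$ is the mean over $X$. Since $\phi$ vanishes on half the area, the Cauchy–Schwarz inequality gives $\int_X\bar\phi^2\le\frac12\int_X\phi^2$. Thus $\int_X\phi^2\le2\int_X(\phi-\bar\phi)^2$, and the lemma follows. ∎

**Lemma 4.** *Let $D\subset X$ be a disc of radius $r=r_0/q$. If every concentric circle of radius in $[r/2,r]$ contains a point where $\phi\ge1$, then $E_D(\phi)\ge c/q^2$.*

*Proof.* Such a circle $S$ has length $|S|$ comparable to $r$, and
$$1\le\max_S\phi^2\le\frac2{|S|}\int_S\phi^2+2|S|\int_S|\nabla\phi|^2 .$$
So $\int_S(\phi^2+|\nabla\phi|^2)\ge cr$. Now integrate over the radius. ∎

### 4.2 Scalar codewords

**Lemma 5.** *Let $1\le j\le q$ and $\delta\in(0,1)$. Let $F$ be a holomorphic $j$-differential with $|F|(\zeta_i)\le\tau$ for at least $(j+1)V$ indices $i$. Then*
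$$|F|(\zeta_i)\le e^{Cq^3}\delta^{-Cq}\tau$$
*for all but at most $\delta n$ indices, and $\sup_X|F|\le e^{Cq^3}n^{Cq}\tau$.*

*Proof.* We may assume $F\ne0$. Let $\mu>0$ be a median of $|F|$ with respect to area, and put $u=\log(|F|/\mu)$.

In the Poincaré disc model centered at any point of $X$, we have $|F|(\zeta)=|f(\zeta)|\big((1-|\zeta|^2)/2\big)^j$ with $f$ holomorphic. This has two consequences. First, the Laplace–Beltrami operator applied to $u$ equals $-j$ away from the zeros of $F$. So for every Lipschitz $\phi$ vanishing near those zeros,
$$\int_X\langle\nabla\phi,\nabla u\rangle=j\int_X\phi. \tag{7}$$

Second, let $S$ be a circle of radius $s\le r$ about a point $\zeta$. The weight $(1-|\cdot|^2)^j$ equals $1$ at the center and $\cosh^{-2j}(s/2)\in[1/e,1]$ on $S$. The maximum principle for $f$ and for $1/f$ gives
$$\max_Su\ge u(\zeta)-1,\qquad\text{and}\qquad \min_Su\le u(\zeta)\ \text{ if $F$ has no zero in the closed disc.} \tag{8}$$

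We now test (7) against truncations of $u$, following the classical method of Stampacchia [26].

**Step 1: the median is at most $e^{Cq^3}\tau$.** For $t>0$, let $\phi=\min\{1,(1+u/t)_+\}$. By (7),
$$t\int_X|\nabla\phi|^2=j\int_X\phi\le2\pi qV .$$
The function $1-\phi$ vanishes on $\{u\ge0\}$, so Lemma 3 gives $E_X(1-\phi)\le CqV/t$.

Suppose that $u(\zeta_i)<-t$ and that the disc about $\zeta_i$ contains no zero of $F$. By (8), the function $1-\phi$ takes the value $1$ on each concentric circle. By Lemma 4 and the disjointness of the discs, there are at most $Cq^3V/t$ such indices. Choose $t$ to be a constant multiple of $q^3$ that makes this at most $V/2$.

At most $jV$ of the discs contain a zero. So at most $(j+\frac12)V$ indices satisfy $|F|(\zeta_i)<e^{-t}\mu$. Among the $(j+1)V$ indices in the hypothesis, one therefore satisfies $e^{-t}\mu\le|F|(\zeta_i)\le\tau$. Hence
$$\mu\le e^{Cq^3}\tau. \tag{9}$$

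**Step 2: few values lie far above the median.** For $t\ge0$, let $\phi_t=(u-t)_+$, and let $A(t)$ be the area of $\{u>t\}$. Lemma 3, equation (7) and the Cauchy–Schwarz inequality give
$$E_X(\phi_t)\le C\int_X|\nabla\phi_t|^2=Cj\int_X\phi_t\le Cq\sqrt{A(t)\,E_X(\phi_t)} .$$
Thus $E_X(\phi_t)\le Cq^2A(t)$. We also have $s^2A(t+s)\le E_X(\phi_t)$ for every $s>0$. Taking $s$ to be a large constant multiple of $q$ gives $A(t+s)\le A(t)/2$. Iterating, we obtain
$$E_X(\phi_t)\le Cq^2Ve^{-ct/q}.$$

If $u(\zeta)>t+2$, then (8) shows that $\phi_t\ge1$ somewhere on each circle of radius at most $r$ about $\zeta$. By Lemma 4, any family of disjoint discs of radius $r$ whose centers satisfy $u>t+2$ has at most
$$Cq^4Ve^{-ct/q} \tag{10}$$
members.

For $t=Cq\log(Cq/\delta)$ with $C$ large, (10) is at most $\delta n$. Together with (9), this proves the first assertion. For $t=Cq\log(Cqn)$, (10) is less than $1$, so no point of $X$ has $u>t+2$. This proves the second assertion. ∎

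### 4.3 Vector-valued codewords

A *vector-valued word of $U_j$* is a sequence $v_1,\dots,v_n\in\mathbb R^d$ whose $d$ coordinate sequences all lie in $U_j$. The dimension $d$ is arbitrary.

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/q$ and $T(\delta)=2^{C_0q^3}\delta^{-C_0q}$. Suppose that a vector-valued word of $U_j$ satisfies $|v_i|\le\tau$ for at least $(j+2)V$ indices. Then*

*(i) $|v_i|\le T(\delta)\tau$ for all but at most $\delta n$ indices;*

*(ii) $|v_i|\le T(\delta)\,n^{C_0q}\,\tau$ for every index.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Call $i$ *typical* if
$$\tfrac\delta8|v_i|\le|\langle g,v_i\rangle|\le\tfrac8\delta|v_i| .$$
By the Gaussian density bound and Markov's inequality, each index is atypical with probability at most $2\sqrt{2/\pi}\,\delta/8\le\delta/5$. So, with probability at least $1-\frac25-\frac15$, at most $\delta n/2$ indices are atypical and a fixed index maximizing $|v_i|$ is typical. Fix such a $g$.

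The word $(\langle g,v_i\rangle)_i$ lies in $U_j$. Since $\delta n\le V$, it has modulus at most $8\tau/\delta$ on at least $(j+1)V$ indices. Also $j\le q$, because $jV<n\le qV$. Apply Lemma 5 with $\delta/2$ in place of $\delta$, and use $|v_i|\le\frac8\delta|\langle g,v_i\rangle|$ on the typical indices. Both assertions follow for $C_0$ large enough. ∎

## 5 Recovery Guarantees for Linear Generators

**Theorem 7 (main theorem).** *Let $\varepsilon\in(0,1)$, $n\ge n_0(\varepsilon)$ and $k+2l\le(1-\varepsilon)n$. Let $H\in\mathbb R^{n\times k}$ be an admissible matrix, as supplied by Lemma 2. For every $z\in\mathbb R^k$, every $e$ with $\|e\|_0\le l$, and every $\eta\in\mathbb R^n$, Algorithm 1 applied to $y=Hz+e+\eta$ returns $\hat z$ with*
$$\|\hat z-z\|_2\ \le\ C_\varepsilon\frac{\|\eta\|_1}{\sqrt n}+2^{-p}\ \le\ C_\varepsilon\|\eta\|_2+2^{-p},$$
*where $C_\varepsilon\le\exp(C\varepsilon^{-4})$. The algorithm is deterministic and runs in time polynomial in $n$, $p$ and the bit length of $y$.*

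The proof uses three lemmas. Lemma 8 shows that $H$ remains well conditioned after many rows are deleted. Lemma 9 shows that the semidefinite program discards almost all harmful outliers. Lemma 10 deduces that one round halves the error.

**Lemma 8.** *If $|I|\ge(b+3)V$, then $\|(Hv)_I\|_1\ge\gamma\sqrt n\,\|v\|_2$ for every $v\in\mathbb R^k$.*

*Proof.* Normalize $\|v\|_2=\sqrt n$ and put $f=P_bHv$. By (4), the entries of $f$ and $Hv$ differ by at most $n^{-1/2}\le\beta$.

Suppose that $(b+2)V$ entries of $Hv$ have modulus at most $\beta$. Apply Theorem 6(i) to $f$, with $\tau=2\beta$ and $\delta=\kappa^2/16$. Outside a set of at most $\delta n$ indices we get $|(Hv)_i|\le3\beta T(\delta)=3\kappa/7$. Using the Cauchy–Schwarz inequality on that set,
$$\|Hv\|_1\le\tfrac37\kappa n+\sqrt{\delta n}\cdot2\sqrt n=\big(\tfrac37+\tfrac12\big)\kappa n<\kappa n .$$
This contradicts (4). Hence $I$ contains at least $V$ entries of modulus greater than $\beta$, and $\|(Hv)_I\|_1\ge\beta V\ge\gamma n$. ∎

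In the next two lemmas, we assume that the vector $w$ of Step 1 satisfies, for some $v\in\mathbb R^k$ and some index set $S$,
$$\|v\|_2\le\sqrt n,\qquad |S|\le L,\qquad |w_i-(Hv)_i|\le\nu/2\quad(i\notin S). \tag{11}$$

**Lemma 9.** *Under (11), there is a set $K\subseteq J$ with $|K|\le\delta_*n$ such that $|w_i-(Hv)_i|\le\gamma/16$ for all $i\in J\setminus K$.*

*Proof.* Put $f=P_bHv\in U_b$. By (4), every $i$ satisfies $|f_i|\le2\sqrt n$ and $|f_i-(Hv)_i|\le\nu/2$. Hence $|w_i-f_i|\le\nu$ for $i\notin S$.

*The program is feasible.* By (2) and (3), $\dim U_a>|S|$. So some unit vector $\lambda^\circ\in U_a$ vanishes on $S$. Put $\omega^\circ=\lambda^\circ f\in U_{a+b}$. The rank-one matrix $Z$ generated by $(\lambda^\circ,\omega^\circ)$ satisfies (6) and has trace at most $1+4n$. The matrix returned in Step 2 therefore satisfies
$$\sum_i|\lambda_i|^2\ge\tfrac12,\qquad |w_i\lambda_i-\omega_i|\le\nu|\lambda_i|+\chi\quad\text{for all }i. \tag{12}$$

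*The locator has essentially one scale.* Let $\theta$ be the largest value of $|\lambda_i|$ among the $(a+2)V$ discarded indices. By Theorem 6(ii),
$$1/n\le\max_i|\lambda_i|\le T_*n^{C_0q}\theta .$$
So $\theta>0$ and $\chi\le\nu\theta$. For $i\in J$, Step 3 gives $|\lambda_i|^2\ge\theta^2-2\chi^2$, and hence
$$|\lambda_i|\ge\theta/2\qquad(i\in J). \tag{13}$$
By Theorem 6(i), $|\lambda_i|\le T_*\theta$ for all but at most $\delta_*n\le V$ indices.

*The key equation holds approximately at almost all indices.* By (3), the sequence $d_i=f_i\lambda_i-\omega_i$ is a vector-valued word of $U_{a+b}$. If $i\notin S$ and $|\lambda_i|\le T_*\theta$, then (12) gives
$$|d_i|\le|f_i-w_i||\lambda_i|+|w_i\lambda_i-\omega_i|\le3\nu T_*\theta .$$
By (2), the number of these indices is at least $n-L-V\ge(a+b+2)V$. A second application of Theorem 6(i) shows that $|d_i|\le3\nu T_*^2\theta$ for all but at most $\delta_*n$ indices. Let $K$ consist of the exceptional indices that lie in $J$.

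For $i\in J\setminus K$, whether or not $i$ belongs to $S$, (12) and (13) now give
$$|w_i-f_i|\le\frac{|w_i\lambda_i-\omega_i|+|d_i|}{|\lambda_i|}\le3\nu+6\nu T_*^2 .$$
Thus $|w_i-(Hv)_i|\le10\nu T_*^2=\gamma/16$. ∎

**Lemma 10.** *Under (11), the vector $\Delta$ produced by the round satisfies $\|\Delta-v\|_2\le\sqrt n/2$.*

*Proof.* Let $v+h$ be the minimizer in Step 4 before rounding. Its objective value is at most that of $v$. The triangle inequality and Lemma 9 give
$$\|(Hh)_J\|_1-2\|(Hh)_K\|_1\le2\|(w-Hv)_{J\setminus K}\|_1\le\gamma n/8 .$$
By (2), $|J|=n-(a+2)V\ge(b+3)V$, so Lemma 8 applies to $J$. Also $\|(Hh)_K\|_1\le2\sqrt{\delta_*n}\,\|h\|_2=\frac\gamma4\sqrt n\,\|h\|_2$. The left side is therefore at least $\frac\gamma2\sqrt n\,\|h\|_2$, which gives $\|h\|_2\le\sqrt n/4$.

Rounding adds an error of at most $\sqrt k/4\le\sqrt n/4$. The rounded vector has norm at most $3\sqrt n/2$, so Step 5 does not alter it. ∎

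*Proof of Theorem 7.* Put $\bar\eta=\|\eta\|_1/V$. Let $S$ consist of the support of $e$ together with the indices where $|\eta_i|>\bar\eta$. Then $|S|\le l+V=L$, and $|y_i-(Hz)_i|\le\bar\eta$ outside $S$. Lemma 8, applied to the complement of $S$, gives
$$\|z\|_2\le\frac{\sqrt n\,(\|y\|_\infty+\bar\eta)}{\gamma}\le\sqrt n\Big(\frac{t_0}2+\frac{\bar\eta}{\nu}\Big). \tag{14}$$

Suppose that $t_j\ge2\bar\eta/\nu$ and $\|z-z^j\|_2\le\sqrt n\,t_j$. Put $v=(z-z^j)/t_j$. The entries of $Hv$ lie in $[-2n,2n]$, so clipping cannot increase any residual, and (11) holds in round $j$. Lemma 10 then gives $\|z-z^{j+1}\|_2\le\sqrt n\,t_{j+1}$.

Let $j^*$ be the first index with $t_{j^*}<2\bar\eta/\nu$, where $j^*=\infty$ if $\eta=0$. If $j^*>0$, then (14) starts the induction, and $\|z-z^j\|_2\le\sqrt n\,t_j$ for every iterate with $j\le j^*$. If the algorithm stops before index $j^*$, its error is thus at most $2^{-p}$.

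Otherwise we have $\|z-z^{j^*}\|_2\le2\sqrt n\,\bar\eta/\nu$. This follows from the induction when $j^*>0$, and from (14) when $j^*=0$. By Step 5, all later rounds together move the iterate by at most
$$2\sqrt n\sum_{j\ge j^*}t_j\le8\sqrt n\,\bar\eta/\nu .$$

In both cases, using $V\ge n/q$,
$$\|\hat z-z\|_2\le\frac{10\sqrt n\,\bar\eta}{\nu}+2^{-p}\le\frac{10q}{\nu}\cdot\frac{\|\eta\|_1}{\sqrt n}+2^{-p}.$$
Take $C_\varepsilon=10q/\nu$. The running time was established in Section 3.3. ∎

**Remarks:** (1) The outliers are recovered as well: $\hat e=y-H\hat z$ satisfies $\|\hat e-e\|_2\le(2C_\varepsilon+1)\|\eta\|_2+2^{1-p}$. (2) If $\eta=0$ and $y$ is rational, then $z$ solves a full-rank rational subsystem and has polynomial bit length. Continued fractions then recover it exactly from $\hat z$. (3) By Proposition 1, the constant $C_\varepsilon$ must tend to infinity as $\varepsilon\to0$.

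## 6 Recovery Guarantees for Nonlinear Generators and Sparse Signals

We now return to the model $y=MG(z)+e+\eta$ of [1]. When the measurements can be designed, the outliers can be removed before the generator is used at all.

**Theorem 11.** *Let $G:\mathbb R^k\to\mathbb R^n$ be any map, and let $M_0\in\mathbb R^{m_0\times n}$.*

*(i) Suppose that $m\ge n_0(\varepsilon)$ and $m_0+2l\le(1-\varepsilon)m$. There is a matrix $M\in\mathbb R^{m\times n}$, with $\|Mx\|_2\le2\|M_0x\|_2$ for all $x$, that has the following property. From $y=MG(z)+e+\eta$ with $\|e\|_0\le l$, one can compute in polynomial time a vector $M_0G(z)+\eta_0$ with $\|\eta_0\|_2\le C_\varepsilon\|\eta\|_2+2^{-p}$.*

*(ii) Conversely, suppose that $m\ge 2l$ noiseless measurements determine every signal in the range of $G$ despite $l$ outliers. Then any $m-2l$ of them determine every such signal when there are no outliers.*

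*Proof.* For (i), take an admissible $H\in\mathbb R^{m\times m_0}$, put $M=HM_0$, and apply Theorem 7 to the message $M_0G(z)$. For (ii), suppose that the measurements of two distinct signals differ in at most $2l$ entries. Changing at most $l$ entries of each then produces the same observation. ∎

So every stable recovery algorithm for a generative model extends to any outlier fraction below $1/2$. The additional cost is $2l+\varepsilon m$ measurements, and the term $2l$ is unavoidable. For example, one may take $M_0$ Gaussian and follow Algorithm 1 by the provably convergent method of [27] for random ReLU generators.

For leaky ReLU networks observed directly, the $\ell_0$ guarantee of [1] requires $n_{d-1}+2l+1\le n$, where $n_{d-1}$ is the width of the last hidden layer. With our weights in the last layer, almost the same number of outliers is corrected efficiently and stably.

**Corollary 12.** *Let $n\ge n_0(\varepsilon)$ and $n_{d-1}+2l\le(1-\varepsilon)n$. Let $G(z)=\sigma(HG'(z)+\boldsymbol\delta)$, where $G'$ is any map into $\mathbb R^{n_{d-1}}$, $H$ is admissible, $\boldsymbol\delta$ is a bias vector, and $\sigma$ is the leaky ReLU with slope $h\in(0,1]$. From $y=G(z)+e+\eta$ with $\|e\|_0\le l$, one can compute in polynomial time a vector $\hat x$ with*
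$$\|\hat x-G(z)\|_2\le\frac{2C_\varepsilon}{h}\|\eta\|_2+2^{1-p}.$$

*Proof.* The map $\sigma^{-1}$ acts entrywise and is $1/h$-Lipschitz. So $\sigma^{-1}(y)-\boldsymbol\delta$ has the form (1), with message $G'(z)$ and noise of norm at most $\|\eta\|_2/h$. Decode it and apply the last layer, which is $2$-Lipschitz. ∎

Passing to parity checks gives a statement about ordinary compressed sensing.

**Corollary 13.** *Let $n\ge n_0(\varepsilon)$ and $2s+\varepsilon n\le m<n$. There are a matrix $M\in\mathbb R^{m\times n}$ with singular values in $[1,2]$ and a polynomial-time algorithm with the following property. For every $x\in\mathbb R^n$ and $\eta\in\mathbb R^m$, the algorithm maps $Mx+\eta$ to a vector $\hat x$ with*
$$\|\hat x-x\|_2\le\frac{2C_\varepsilon}{\sqrt n}\min_{\|x'\|_0\le s}\|x-x'\|_1+(2C_\varepsilon+1)\|\eta\|_2+2^{1-p}.$$

*Proof.* Take an admissible $H$ with $k=n-m$ and $l=s$. Let the rows of $M$ be an orthogonal basis of $(\operatorname{range}H)^\perp$ with norms in $[1,2]$. Let $x'$ attain the minimum, and let $M^\dagger$ be the pseudo-inverse of $M$. For some $z$,
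$$y:=M^\dagger(Mx+\eta)=Hz+x'+(x-x'+M^\dagger\eta).$$
Apply Theorem 7 with outlier vector $x'$, and return $\hat x=y-H\hat z$. Then $\hat x-x=H(z-\hat z)+M^\dagger\eta$, and the bound follows from $\|H\|\le2$ and $\|M^\dagger\|\le1$. ∎

When $s$ is a fixed fraction of $n$, the number of measurements can thus be made arbitrarily close to $2s$ in ratio. That many are needed even without noise and with unlimited computation.

## 7 Conclusions

For linear generators of rate $R$, stable correction of an adversarial fraction $\rho$ of outliers is possible exactly when $R+2\rho<1$, and throughout this region it is possible in polynomial time. Through the choice of measurement matrix, the result carries over to every generative model.

The weights or measurements are designed, so we make no claim about efficient decoding of Gaussian or trained weights at this limit. The results are asymptotic, and the bound $\exp(C\varepsilon^{-4})$ on the noise amplification is far too large for practical use. Finding the best dependence on $\varepsilon$, and treating $l=o(n)$ outliers with redundancy $(2+\varepsilon)l$, remain open.

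## Appendix: Proof of Lemma 2

**The projections.** Write $X=\Gamma\backslash\mathbb H$, with $\mathbb H$ the upper half-plane, and lift the pairs $(\zeta_i,\xi_i)$ to $\mathbb H$. Let $F_1,F_2,\dots$ be an $L^2(X)$-orthonormal basis of the real $j$-differentials. The involution defining reality is antiunitary, so this is also an orthonormal basis of the complex space. The matrix
$$\mathsf K_{ii'}=\sum_\alpha F_\alpha(\xi_i)F_\alpha(\xi_{i'})$$
has range $U_j$. The classical reproducing kernel formula for forms of weight $2j>2$ [28, §§6.2–6.3] states that
$$\mathsf K_{ii'}=\frac{2j-1}{4\pi}\sum_{\psi\in\Gamma}\left(\frac{-4\,\psi'(\zeta_i)\,\xi_i\,\overline{\xi_{i'}}}{\big(\psi(\zeta_i)-\overline{\zeta_{i'}}\big)^2}\right)^{j}.$$

The term indexed by $\psi$ has modulus $\cosh^{-2j}(d/2)$, where $d$ is the hyperbolic distance from $\psi(\zeta_i)$ to $\zeta_{i'}$. Orbit points are $2r_0$-separated, so at most $Ce^D$ terms have $d\le D$. Since $j\ge2$, the terms with $d>D$ contribute $O_q(e^{-D})$ in total.

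Every hexagon within distance $D$ of $\zeta_{i'}$ is reached from a hexagon containing $\zeta_{i'}$ by $O(D+1)$ reflections in sides. Enumerate these $6^{O(D+1)}$ sequences of reflections, follow the gluing to identify the corresponding hexagons of $X$, and remove duplicates by comparing centers. This lists all the required terms. Taking $D$ to be a multiple of $\log n$ computes $\mathsf K$ to any prescribed inverse-polynomial accuracy in polynomial time.

Next, let $F$ be real with $\|F\|_{L^2}=1$. Then $\sup_X|F|\ge(2\pi V)^{-1/2}$. Lemma 5, applied with $\tau=\max_i|F(\xi_i)|$, shows that $\tau\ge n^{-Cq}$ for large $n$. So every nonzero eigenvalue of $\mathsf K$ is at least $n^{-2Cq}$. By the Davis–Kahan perturbation bound, an approximate eigendecomposition now gives $P_j$ to accuracy $n^{-B}$ in polynomial time. It also gives a rational subspace $\widetilde U_b$, of the same dimension as $U_b$, whose projection is within $n^{-2}$ of $P_b$.

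**The generator.** Let $W$ be the kernel of a uniformly random $V\times n$ sign matrix. By the theorem of Kashin and Garnaev–Gluskin, as stated in [9, Theorem 2.12], with probability $1-o(1)$ every $v\in W$ satisfies
$$\sqrt n\,\|v\|_2\le C\sqrt{(n/V)\log(n/V)}\;\|v\|_1\le Cq\|v\|_1 .$$
By (2), $\dim(\widetilde U_b\cap W)\ge k$. Compute $k$ orthonormal vectors in this intersection, round their entries to accuracy $n^{-3}$, and use them as the columns of $H$. The rounding changes the matrix by at most $n^{-2}$ in operator norm. All three conditions in (4) follow for $c_0$ small and $n$ large. ∎
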